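# Nearly Optimal Label Budgets for Active Learning with Symmetric Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes bound the error of a batch active learner through a score $\Psi$ of the labeled set, defined from a symmetric submodular function. Their selection method reaches a target score $\lambda$ on $n$ items with $1+\ln \lambda n$ times the optimal number of labels. We show that the dependence on $n$ and $\lambda$ disappears once any fixed fraction of the score is conceded. A deterministic polynomial time algorithm reaches $(1-\epsilon)\lambda$ with $\ln(1/\epsilon)+\ln\ln(1/\epsilon)+O(1)$ times the optimal number of labels, for every symmetric submodular function and also with label costs. The leading term is optimal unless P=NP, even for unweighted graphs. The same algorithm gives an 8-approximation to the best score when no extra labels are allowed. We also show that randomized prediction removes the factor 2 from the error bound.

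## 1 BACKGROUND

Let $V$ be a set of $n$ items with unknown labels $y\in\{0,1\}^V$. A batch active learner selects $L\subseteq V$, observes $y_L$, and outputs a prediction $y'$, with loss $\|y-y'\|^2$. Prior knowledge takes the form of a set function $\Gamma$, and the labels are expected to have small complexity

$$\Phi(y)\triangleq\Gamma(\{v:y_v=1\}).$$

Throughout, $\Gamma$ is submodular, $\Gamma(T)=\Gamma(V\setminus T)$, and $\Gamma(\emptyset)=0$. Graph cut, hypergraph cut and symmetric mutual information are examples. These assumptions imply $\Gamma\ge0$ and

$$\Gamma(A\setminus B)+\Gamma(B\setminus A)\le\Gamma(A)+\Gamma(B).\tag{1}$$

In algorithmic statements $\Gamma$ is given by a value oracle, numbers are rational, and running time is polynomial in $n$ and their bit length.

Guillory and Bilmes (2009, 2011) score a labeled set by

$$\Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|},$$

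where we set $\Psi(V)=\infty$. They show that $\Psi$ is computable in polynomial time, and that the least complex labeling consistent with $y_L$ has loss at most $2\Phi(y)/\Psi(L)$. This leads to a target problem and, for $1\le k<n$, a budget problem:

$$\min\{|S|:\Psi(S)\ge\lambda\},\tag{2}$$

$$\Psi_k^*\triangleq\max\{\Psi(S):|S|\le k\}.\tag{3}$$

Their main algorithmic result is the following.

**Theorem 1** (Guillory and Bilmes (2011), Theorem 4). *If $\Gamma$ and $\lambda$ are integral, a set with $\Psi(S)\ge\lambda$ and size at most $1+\ln\lambda n$ times the optimum of (2) can be found in polynomial time.*

They ask whether either problem has a constant factor approximation. Cesa-Bianchi et al. (2010) had given one for (3) on unweighted trees. For general weighted graphs, Cohen-Addad et al. (2025) attain $\Psi_k^*$ with $O(k\log n)$ labels and prove constant factor hardness. John et al. (2026) attain $\Psi_k^*/\tilde O(\log^{1.5}n)$ with $k$ labels on graphs with polynomially bounded weights. They reduce to trees, where the problem is a case of simultaneous source location (Andreev et al., 2009). Each of these guarantees for general graphs loses a factor that grows with $n$, in the size or in the score.

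Chandrasekaran et al. (2025) study the related problem of deleting vertices to bring the density of a graph below a threshold. They obtain cost factor $1/\epsilon$ when the threshold is relaxed by $1/(1-2\epsilon)$. Their bicriteria bounds for general supermodular functions depend on a parameter that can be as large as $n$.

Our main result, Theorem 3, replaces the factor in Theorem 1 by one that depends only on the accuracy with which the target is met. It reaches score $(1-\epsilon)\lambda$ with at most $\beta$ times the optimum of (2), where $\beta\ge1$ solves

$$\beta-\ln\beta=1+\ln\frac{2-\epsilon}{\epsilon}.$$

Thus $\beta=(1+o(1))\ln(1/\epsilon)$ as $\epsilon\to0$. For example, $8.5k$ labels suffice to reach $0.99\,\Psi_k^*$ on every instance. Theorem 4 shows that $k$ labels suffice to reach $\Psi_k^*/8$.

Section 4 shows that, unless P=NP, the factor must be at least $\ln(1/\epsilon)$ for hypergraphs and at least $\ln(1/\epsilon)-O(\ln\ln(1/\epsilon))$ for unweighted graphs. In particular, the question of Guillory and Bilmes has a negative answer for (2) and a positive answer for (3).

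## 2 SHARPENED ERROR BOUND

A guarantee of $(1-\epsilon)\Psi_k^*$ is most informative if the error bound itself loses no constant, so we first remove its factor 2.

We use a standard fact (Lovász, 1983). If $f$ is submodular and $f(\emptyset)=0$, then $\hat f(x)=\int_0^\infty f(\{v:x_v>t\})\,dt$ is convex and positively homogeneous on nonnegative vectors. In particular, if $Y_i$ is the set of items lying in at least $i$ of the sets $T_1,\dots,T_r$, then

$$\sum_{i\ge1}f(Y_i)\le\sum_{j}f(T_j).\tag{4}$$

**Theorem 2.** *Given $L$ with $\Psi(L)>0$ and the labels $y_L$, one can compute in polynomial time a randomized prediction $y'$ such that every $y$ consistent with $y_L$ satisfies*

$$\mathbb E\|y-y'\|^2\le\Phi(y)/\Psi(L).$$

*Conversely, suppose a learner makes at most $k$ queries, each determined by the earlier answers, and then predicts, possibly at random. If its expected loss is at most $a\Phi(y)$ for all $y$, then $a\Psi_k^*\ge1$.*

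*Proof.* Assume $L\neq V$. Predicting 1 at $v$ with probability $p_v$ has expected loss $\|p-y\|_1$, which is affine in $p\in[0,1]^V$. By the minimax theorem it suffices to find, for each distribution on consistent labelings, a $p$ with $\mathbb E\|p-y\|_1\le\mathbb E\,\Phi(y)/\Psi(L)$.

Let $x$ be the mean of the distribution and $A_t=\{v:x_v>t\}$. For $0<t<1/2$ the set $A_t\setminus A_{1-t}$ avoids $L$. Take $p$ to be the nearest binary vector to $x$. By (1), its expected loss is

$$\sum_v\min(x_v,1-x_v)=\int_0^{1/2}|A_t\setminus A_{1-t}|\,dt\le\int_0^{1/2}\frac{\Gamma(A_t)+\Gamma(A_{1-t})}{\Psi(L)}\,dt=\frac{\hat\Gamma(x)}{\Psi(L)}.$$

Convexity gives $\hat\Gamma(x)\le\mathbb E\,\Phi(y)$, so the required $p$ exists. The constraints on $p$ are linear, and a most violated one can be found by submodular minimization over consistent $y$. The ellipsoid method therefore finds $p$ in polynomial time (Grötschel et al., 1988).

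The converse uses the adversary of Guillory and Bilmes (2011, Theorem 6). Let $L$ be the set queried when all answers are 1. The all-ones labeling has $\Phi=0$, so the learner must then predict all ones almost surely. Let $T$ attain $\Psi(L)$ and let $y$ be zero exactly on $T$. Then $|T|\le a\Gamma(T)\le a\Psi_k^*|T|$. $\square$

## 3 APPROXIMATION RESULTS

### 3.1 A GREEDY METHOD WITH TWO THRESHOLDS

Fix $0<\mu<\lambda$ and positive label costs $c(v)$, and write $c(S)=\sum_{v\in S}c(v)$. We construct a set of score at least $\mu$ and compare it with an arbitrary set $O$ satisfying $\Psi(O)\ge\lambda$. Put

$$K\triangleq\frac{\lambda+\mu}{\lambda-\mu},$$

and let $\beta(K)$ be the solution $\beta\ge1$ of $\beta-\ln\beta=1+\ln K$. Since $\ln\beta\le\beta/2$, we have $\beta(K)\le2+2\ln K$, and hence

$$\beta(K)\le1+\ln K+\ln(2+2\ln K).$$

The upper threshold $\lambda$ is used to measure progress. Define

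$$R(X)\triangleq\max_{T\subseteq X}\bigl(\lambda|T|-\Gamma(T)\bigr),\qquad G(S)\triangleq\lambda n-R(V\setminus S).$$

Up to an additive constant, $G$ is the surrogate objective of Guillory and Bilmes (2011), and it is monotone and submodular by their Lemma 2. We have $G(\emptyset)=0$ and $G(O)=\lambda n$. Writing $G(B\mid A)=G(A\cup B)-G(A)$, we also have

$$G(B\mid V\setminus X)=R(X)-R(X\setminus B)\qquad\text{for }B\subseteq X.$$

Taking $T=V\setminus U$ in the definition of $R(V\setminus S)$ and using symmetry gives

$$G(S)\le\lambda|U|+\Gamma(U)\qquad\text{whenever }S\subseteq U.\tag{5}$$

The lower threshold $\mu$ determines where progress is still needed. Let $f(T)=\Gamma(T)-\mu|T|$, and let $D(X)$ be the smallest minimizer of $f$ among subsets of $X$. It exists because minimizers are closed under intersection. Note that $D(V\setminus S)=\emptyset$ exactly when $\Psi(S)\ge\mu$.

The map $D$ is monotone. Indeed, for $X\subseteq X'$ put $A=D(X)$ and $B=D(X')$. Then $f(A\cap B)\le f(A)+f(B)-f(A\cup B)\le f(A)$, so $A\subseteq B$.

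---

**Algorithm 1** Select $S$ with $\Psi(S)\ge\mu$

1. Set $Z_0=V$ and $j=0$.
2. While $Z_j\ne\emptyset$:
   - increase $j$ by one;
   - choose $s_j\in Z_{j-1}$ maximizing $G(s_j\mid V\setminus Z_{j-1})/c(s_j)$;
   - set $Z_j=D(V\setminus\{s_1,\dots,s_j\})$.
3. Let $S$ be the set of chosen items. Examine them in reverse order, and delete $s$ from $S$ whenever $D(V\setminus(S\setminus\{s\}))=\emptyset$.
4. Return $S$.

---

The sets $Z_j$ are nested and $Z_j\subseteq Z_{j-1}\setminus\{s_j\}$, so there are at most $n$ iterations. Both $R$ and $D$ can be computed by submodular minimization. The algorithm therefore runs in polynomial time, and its output has score at least $\mu$.

Step 2 differs from the greedy method behind Theorem 1 in that it computes gains as if everything outside $Z_{j-1}$ were already labeled. Step 3 is the reverse deletion familiar from primal-dual algorithms, and is needed only in Section 3.2.

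To analyze the algorithm we divide $G(O)$ among the members of $O$, using the greedy vector of Edmonds (1970). Enumerate $O$ as $o_1,o_2,\dots$ and define the *load* $\ell(o_i)=G(o_i\mid\{o_1,\dots,o_{i-1}\})\ge0$. Then $\ell(O)=\lambda n$, and submodularity gives $\ell(A)\le G(A)$ for $A\subseteq O$.

Call $X\subseteq V$ *$\tau$-admissible* if

$$\Gamma(X)\le\mu|X|\qquad\text{and}\qquad G(v\mid V\setminus X)\le\tau c(v)\ \text{ for all }v\in X.$$

**Lemma 1.** *If $X$ is $\tau$-admissible, then*

$$\frac{\ell(O\cap X)}{K}\le R(X)\le\sum_{o\in O\cap X}\min\{\tau c(o),\ell(o)\}.$$

*Proof.* By (5),

$$\ell(O\cap X)\le\lambda|X|+\Gamma(X)\le(\lambda+\mu)|X|.$$

Also $R(X)\ge\lambda|X|-\Gamma(X)\ge(\lambda-\mu)|X|$. This proves the first inequality.

For any set $Y$ we have

$$R(Y)=\lambda n-G(V\setminus Y)\le\lambda n-\ell(O\setminus Y)=\ell(O\cap Y).$$

Let $B=\{o\in O\cap X:\ell(o)>\tau c(o)\}$. Submodularity and admissibility give

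$$R(X)=G(B\mid V\setminus X)+R(X\setminus B)\le\tau c(B)+\ell\bigl((O\cap X)\setminus B\bigr),$$

which is the second inequality. $\square$

The second inequality is of the kind used in the analysis of greedy covering (Wolsey, 1982). Used alone, it charges each member of $O$ once for every scale that the gains pass through, which produces a logarithm of the instance size. The first inequality relies on symmetry. It says that a region with little remaining deficit cannot contain much load. The next lemma turns this into a bound on the average number of scales at which a member of $O$ is charged.

**Lemma 2.** *Let $(X_\tau)_{\tau>0}$ be nondecreasing in $\tau$ and empty for small $\tau$, with each $X_\tau$ being $\tau$-admissible. Let $O'=O\cap\bigcup_\tau X_\tau$. Then*

$$I\triangleq\int_0^\infty R(X_\tau)\,\frac{d\tau}{\tau^2}\le\beta(K)\,c(O').$$

*Proof.* The integral is finite. If $O'=\emptyset$, it is zero by Lemma 1. Otherwise, for $o\in O'$ put

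$$\tau_o=\inf\{\tau:o\in X_\tau\}>0,\qquad t_o=\frac{\ell(o)}{c(o)\tau_o}.$$

Let $\varphi(t)=t$ for $t\le1$ and $\varphi(t)=1+\ln t$ for $t\ge1$. This function is increasing and concave. Integrating the second inequality of Lemma 1 gives

$$I\le\sum_{o\in O'}\int_{\tau_o}^\infty\min\{\tau c(o),\ell(o)\}\,\frac{d\tau}{\tau^2}=\sum_{o\in O'}c(o)\varphi(t_o).$$

Integrating the first gives

$$\sum_{o\in O'}c(o)t_o=\int_0^\infty\ell(O\cap X_\tau)\,\frac{d\tau}{\tau^2}\le KI.$$

By Jensen's inequality, $x=I/c(O')$ satisfies $x\le\varphi(Kx)$. Either $x\le1$, or $x>1$ and $x-\ln x\le1+\ln K$. In both cases $x\le\beta(K)$. $\square$

**Theorem 3.** *For every symmetric submodular $\Gamma$ with $\Gamma(\emptyset)=0$, all positive costs, and all $0<\mu<\lambda$, Algorithm 1 returns a set with $\Psi(S)\ge\mu$ and*

$$c(S)\le\beta\!\left(\frac{\lambda+\mu}{\lambda-\mu}\right)\min_{O:\Psi(O)\ge\lambda}c(O).$$

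*For $\mu=(1-\epsilon)\lambda$ the factor is $\ln(1/\epsilon)+\ln\ln(1/\epsilon)+O(1)$ as $\epsilon\to0$.*

*Proof.* Let $g_j=G(s_j\mid V\setminus Z_{j-1})$ and $\rho_j=g_j/c(s_j)$. Every $Z_j$ has $f(Z_j)\le0$. Hence

$$0<R(Z_{j-1})\le\sum_{v\in Z_{j-1}}G(v\mid V\setminus Z_{j-1}),$$

so $\rho_j>0$.

For $\tau>0$, let $Z(\tau)=Z_{j-1}$, where $j$ is the first index with $\rho_j\le\tau$. If there is no such index, let $Z(\tau)=\emptyset$. By the greedy rule, this family satisfies the hypotheses of Lemma 2.

Since $R$ is monotone,

$$g_j=R(Z_{j-1})-R(Z_{j-1}\setminus\{s_j\})\le R(Z_{j-1})-R(Z_j).$$

Telescoping gives $\sum_{j:\rho_j\le\tau}g_j\le R(Z(\tau))$. Therefore

$$c(S)\le\sum_j\frac{g_j}{\rho_j}=\int_0^\infty\sum_{j:\rho_j\le\tau}g_j\,\frac{d\tau}{\tau^2}\le\int_0^\infty R(Z(\tau))\,\frac{d\tau}{\tau^2}\le\beta(K)\,c(O).\qquad\square$$

The algorithm also retains the guarantee of Theorem 1. With unit costs and integral $\Gamma$ and $\lambda$, all gains are at least 1. Then $t_o\le\lambda n$ in Lemma 2, and the factor is at most $1+\ln\lambda n$. Choosing $\mu=\lambda-1/(2n)$ forces $\Psi(S)\ge\lambda$ by integrality.

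### 3.2 MEETING THE BUDGET

The factor $\beta(K)$ always exceeds 1. We now show that reverse deletion removes the excess when $\mu$ is a small enough constant fraction of $\lambda$.

**Theorem 4.** *With unit costs, Algorithm 1 returns a set with*

$$|S|\le\max\{1,(K-1/K)\beta(K)\}\,|O|.$$

*In particular, $|S|\le|O|$ when $\mu=\lambda/8$.*

*Proof.* For each $s$ in the final set $S$, let $T_s$ be the nonempty value of $D$ that prevented its deletion. Then $f(T_s)<0$, and $T_s$ contains no other member of $S$. Since $\Psi(S)\ge\mu$, we get $T_s\cap S=\{s\}$. When $s_j$ was examined, all of $s_1,\dots,s_{j-1}$ were still present. Monotonicity of $D$ thus gives $T_{s_j}\subseteq Z_{j-1}$. Write $g(s_j)=g_j$.

Start with $S'=S$. While some $o\in O$ lies in exactly one of the sets $T_s$ with $s\in S'$, remove that $s$ from $S'$ and charge it to $o$. A charged item lies in no remaining set, so it is charged only once. At the end, put $O'=O\cap\bigcup_{s\in S'}T_s$. Then

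$$|S|\le|O\setminus O'|+|S'|,\tag{6}$$

and no member of $O$ lies in exactly one remaining set.

Fix $\tau>0$ and let $S_\tau=\{s\in S':g(s)\le\tau\}$. Let $Y_i$ be the set of items lying in at least $i$ of the sets $T_s$ with $s\in S_\tau$, and put $X_\tau=Y_1$. For $i\ge2$ the set $Y_i$ avoids $S$, so $f(Y_i)\ge0$. By (4),

$$f(Y_1)\le f(Y_1)+f(Y_2)\le0.\tag{7}$$

Moreover $X_\tau\subseteq Z(\tau)$, so every $v\in X_\tau$ has $G(v\mid V\setminus X_\tau)\le G(v\mid V\setminus Z(\tau))\le\tau$. The family $(X_\tau)$ therefore satisfies the hypotheses of Lemma 2, with the set $O'$ just defined.

Next we enclose $S_\tau$ in a set that avoids $O$. Let $H(U)=\Gamma(U)+\mu|U|$. By (1) and (7),

$$H(Y_1\setminus Y_2)\le\Gamma(Y_1)+\Gamma(Y_2)+\mu(|Y_1|-|Y_2|)\le2\mu|X_\tau|.$$

Each $T_s$ minimizes $f$ among its own subsets. So for any $U$, inequality (1) gives

$$\Gamma(U\setminus T_s)\le\Gamma(U)+\Gamma(T_s)-\Gamma(T_s\setminus U)\le\Gamma(U)+\mu|U\cap T_s|.$$

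That is, $H(U\setminus T_s)\le H(U)$. Applying this repeatedly, we find that

$$U=(Y_1\setminus Y_2)\setminus\bigcup_{s\in S'\setminus S_\tau}T_s$$

satisfies $H(U)\le2\mu|X_\tau|$. The set $U$ contains $S_\tau$. Each of its items lies in exactly one $T_s$ with $s\in S'$, so $U$ avoids $O$. Hence $\Gamma(U)\ge\lambda|U|$, which rearranges to

$$\lambda|U|+\Gamma(U)\le\frac{2\lambda}{\lambda+\mu}H(U).$$

Each $g(s)$ is a marginal value of $G$ with respect to a set containing all earlier choices. By submodularity, $\sum_{s\in S_\tau}g(s)\le G(S_\tau)$. Using (5) and $R(X_\tau)\ge(\lambda-\mu)|X_\tau|$, we obtain

$$\sum_{s\in S_\tau}g(s)\le\frac{4\lambda\mu}{\lambda+\mu}|X_\tau|\le\frac{4\lambda\mu}{\lambda^2-\mu^2}R(X_\tau)=(K-1/K)R(X_\tau).$$

Integrating against $d\tau/\tau^2$ and applying Lemma 2 gives $|S'|\le(K-1/K)\beta(K)|O'|$. With (6), this proves the bound.

For $\mu=\lambda/8$ we have $K=9/7$ and $K-1/K=32/63$. Since $1.9-\ln1.9>1+\ln(9/7)$, we have $\beta(K)<1.9<63/32$. $\square$

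Both theorems transfer to the budget problem.

**Corollary 1.** *Let $\Gamma$ be integer valued and $0<\epsilon<1$. In polynomial time one can find*

1. *a set with $|S|\le\beta\bigl((2-\epsilon)/\epsilon\bigr)k$ and $\Psi(S)\ge(1-\epsilon)\Psi_k^*$;*
2. *a set with $|S|\le k$ and $\Psi(S)\ge\Psi_k^*/8$.*

*Proof.* Use $\mu=(1-\epsilon)\lambda$ or $\mu=\lambda/8$, respectively. Accept $\lambda$ if the output of Algorithm 1 meets the size bound. Every $0<\lambda\le\Psi_k^*$ is accepted.

The number $\Psi_k^*$ is a multiple of $1/n!$ and is at most $M=\max_v\Gamma(\{v\})$. Declare 0 accepted, with the empty set, and declare $M+1$ rejected. Bisection finds consecutive multiples of $1/n!$, the lower accepted and the upper rejected, in $O(n\log n+\log(M+1))$ steps. This does not require acceptance to be monotone. The upper value exceeds $\Psi_k^*$, so the lower one is at least $\Psi_k^*$. $\square$

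By Theorem 2, a single batch of $(1+o(1))k\ln(1/\epsilon)$ labels therefore gives expected loss at most $\Phi(y)/((1-\epsilon)\Psi_k^*)$. Up to the factor $1-\epsilon$, no learner with $k$ deterministic adaptive queries has a better bound proportional to $\Phi(y)$, whatever its running time.

## 4 NEGATIVE RESULTS

Call a polynomial time algorithm a *$(b,\epsilon)$-algorithm* if it always returns a set with $|S|\le bk$ and $\Psi(S)\ge(1-\epsilon)\Psi_k^*$. By the search in Corollary 1, lower bounds for such algorithms also apply to the factor in Theorem 3.

We need the hardness of maximum coverage (Feige, 1998) with control over the *frequency*, the largest number of sets containing one element. We derive it with Feige's partition gadget from the following standard form of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

A *label cover* instance is a biregular bipartite graph on $A\cup B$, with alphabets $\Sigma_A,\Sigma_B$ and a map $\pi_e:\Sigma_A\to\Sigma_B$ for each edge. An assignment $\sigma$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. For each fixed $0<\eta\le1/2$, and with alphabets of size $\eta^{-O(1)}$, it is NP-hard to distinguish satisfiable instances from those in which every assignment satisfies at most an $\eta$ fraction of the edges.

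**Lemma 3.** *There is a constant $C_0$ such that the following holds for all fixed $b\ge1$ and $0<\delta\le1/2$. Given $q$ and a set system of frequency at most $(b/\delta)^{C_0}$, it is NP-hard to distinguish between these cases:*

* *Yes: some $q$ sets cover all elements.*
* *No: every collection of at most $bq$ sets leaves at least a $(1-\delta)e^{-b}$ fraction uncovered.*

*Proof.* Put $d=\lceil7b/\delta\rceil$, $M=2d^2b$ and $\eta=1/(2d^3M^2)$. Given a label cover instance, create an element $(v,e_1,\dots,e_d,x)$ for each $v\in B$, each sequence of edges $e_i=(u_i,v)$, and each map $x:\Sigma_B\to\{1,\dots,d\}$. For each $(u,a)\in A\times\Sigma_A$, create the set of elements for which some $i$ has $u_i=u$ and $x(\pi_{e_i}(a))=i$. Let $q=|A|$. The frequency is at most $d|\Sigma_A|\le(b/\delta)^{C_0}$.

If $\sigma$ satisfies all edges, the sets $(u,\sigma(u))$ cover every element, as the index $i=x(\sigma(v))$ shows.

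Now suppose that no assignment satisfies more than an $\eta$ fraction. A collection of at most $bq$ sets defines lists $L_u\subseteq\Sigma_A$ of average size at most $b$. Draw a uniform element, so that each $u_i$ is uniform in $A$. Call $(v,e_1,\dots,e_d)$ *good* if all $|L_{u_i}|\le M$ and the projections $\pi_{e_i}(L_{u_i})$ are pairwise disjoint.

Let $p$ be the probability that two independent edges at a uniform $v$ have lists of size at most $M$ with intersecting projections. Assign each $u$ a random member of its list. Independently, assign each $v$ the projection of a random list member along a random incident edge. Use arbitrary values for empty lists. In expectation this satisfies at least a $p/M^2$ fraction of the edges, so $p\le\eta M^2$. Markov's inequality and a union bound now show that a tuple is good with probability

$$\gamma\ge1-db/M-d^2\eta M^2=1-1/d.$$

Put $Y=\sum_i|L_{u_i}|/(d-1)$, so that $\mathbb EY\le b/(1-1/d)$. For a good tuple, the probability over $x$ that the element is uncovered is at least $(1-1/d)^{\sum_i|L_{u_i}|}\ge e^{-Y}$. By Jensen's inequality, the uncovered fraction is at least

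$$\gamma e^{-\mathbb EY/\gamma}\ge(1-1/d)\,e^{-b(1-1/d)^{-2}}\ge(1-7b/d)\,e^{-b}\ge(1-\delta)e^{-b}.$$

Here we used $(1-1/d)^{-2}\le1+6/d$. $\square$

When applying the lemma we may assume that every set is nonempty and every element lies in some set. We may also assume that $q$ is at most the number $m$ of sets and exceeds any prescribed constant, since the other instances are easy to decide. Replacing every element by the same number of copies preserves both cases and the frequency. Let $N$ denote the number of elements after copying.

**Theorem 5.** *Unless P=NP, there is no $(b,\epsilon)$-algorithm in either of these settings:*

1. *unweighted hypergraph cut, with $b\ge1$ and $\epsilon<e^{-b}$;*
2. *unweighted simple graph cut, with $b\ge2$ and $\epsilon<b^{-C}e^{-b}$, where $C$ is an absolute constant.*

*Proof.* For part 1, apply Lemma 3 with $\delta$ so small that $(1-\delta)e^{-b}>\epsilon$. Make $tm$ copies of each element, where $t$ is a large constant, so that $N\ge tq$. The vertices are the elements and the sets. Each element forms one hyperedge together with the sets containing it. Let $k=q$.

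In the yes case, let $O$ be a cover and let $T$ be a nonempty set avoiding $O$. Every hyperedge meeting $T$ is cut, so $T$ contains at most $\Gamma(T)$ elements. If $T$ contains a set vertex, then $\Gamma(T)\ge tm$. Thus $|T|\le(1+1/t)\Gamma(T)$, and $\Psi_k^*\ge1/(1+1/t)$.

In the no case, let $|S|\le bq\le bN/t$. Every hyperedge cut by $S$ belongs to a covered element or to an element of $S$. For large $t$,

$$\Psi(S)\le\frac{\Gamma(V\setminus S)}{|V\setminus S|}\le\frac{1-(1-\delta)e^{-b}+b/t}{1-b/t}<\frac{1-\epsilon}{1+1/t}.$$

The score of the algorithm's output would therefore distinguish the two cases.

For part 2, we adapt the incidence graph and orientation argument that Chandrasekaran et al. (2025) use for density deletion. Apply Lemma 3 with $b'=b+1$ and $\delta=1/2$, and let $h=\lfloor(2b')^{C_0}\rfloor$. Assume $q\ge bh$ and $N\ge4e^{b'}b'q$. The graph consists of:

* a star on $|Q|$ vertices for each set $Q$;
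* $h$ root vertices;
* a vertex for each element $z$, joined to the centers of the $h_z$ sets containing $z$ and to any $h_z-1$ roots.

Let $k=q+h$, so that $bk\le b'q$.

In the yes case, let $O$ consist of the roots and the centers of a cover. Orient leaf edges toward centers and root edges toward roots. Orient an edge between an element and a center toward the center exactly when that center is in $O$. Outdegree minus indegree is 1 at every leaf and at every center outside $O$. It is $2a-1\ge1$ at an element covered $a$ times. Summing over any $T\subseteq V\setminus O$ gives $\Gamma(T)\ge|T|$, so $\Psi_k^*\ge1$.

In the no case, let $|S|\le bk$, and call a set *chosen* if its star meets $S$. Let $E_0$ consist of the elements that are neither in $S$ nor covered by a chosen set. Then

$$|E_0|\ge e^{-b'}N/2-b'q\ge e^{-b'}N/4.$$

Let $T$ be the union of $E_0$ and the stars of the unchosen sets, and let $w$ be the total size of those stars. Then $T$ avoids $S$, its size is $w+|E_0|\le(h+1)N$, and

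$$\Gamma(T)=\Bigl(w-\sum_{z\in E_0}h_z\Bigr)+\sum_{z\in E_0}(h_z-1)=|T|-2|E_0|.\tag{8}$$

Hence $\Psi(S)\le1-e^{-b'}/(2h+2)\le1-b^{-C}e^{-b}$ for a suitable $C$. Again the two cases would be distinguished. $\square$

For small $\epsilon$, part 2 excludes $b=\ln(1/\epsilon)-C\ln\ln(1/\epsilon)$. This gives the first statement below.

**Corollary 2.** *Assume P$\ne$NP. For graphs, hypergraphs and general symmetric submodular functions alike, the best factor attainable in Theorem 3 is $\ln(1/\epsilon)\pm O(\ln\ln(1/\epsilon))$. Problem (2) itself has no $o(\log n)$-approximation, even for unweighted graphs with $\lambda=1$.*

*Proof.* For the second statement, take $m$ disjoint copies of any set cover instance with $m$ sets, and let $q\ge m$ be the resulting optimum. Build the graph above with $h=m$. The optimum of (2) is at most $q+h\le2q$. By (8), any $S$ with $\Psi(S)\ge1$ has $E_0=\emptyset$, and so yields a cover of size at most $|S|$. The claim follows because set cover has no approximation factor sublogarithmic in its input size unless P=NP (Dinur and Steurer, 2014). $\square$

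Finally, the construction of Feige et al. (2011) for symmetric submodular maximization limits how far the constant 8 can be lowered.

**Theorem 6.** *No algorithm making polynomially many value queries approximates (3) within a constant factor smaller than 2.*

*Proof.* Split $V$ into random halves $A$ and $B$. Fix a small $\delta>0$, let $k=n/2$, and set

$$\Gamma(T)=|T|(n-|T|)+\max\bigl\{0,\ \bigl||T\cap A|-|T\cap B|\bigr|-\delta n\bigr\}^2.$$

This function is symmetric. It is submodular because the mixed second differences are $-2$ for the first term and at most 2 for the second. For $T\subseteq A$ we have $\Gamma(T)\ge(1-2\delta)n|T|$, so $\Psi_k^*\ge\Psi(B)\ge(1-2\delta)n$.

For a fixed $T$, Hoeffding's inequality shows that the second term vanishes with probability at least $1-2e^{-\delta^2n/2}$. Fix the algorithm's random bits and run it on the first term alone, obtaining $S$. With probability $1-o(1)$, the second term vanishes on all its queries and on $V\setminus S$. The algorithm then returns $S$ on $\Gamma$ as well, and $\Psi(S)\le|S|\le n/2$. $\square$

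## 5 OPEN PROBLEMS

We have determined the leading term of the tradeoff, but not the second order term. For hypergraphs the best factor lies between $\ln(1/\epsilon)$ and $\ln(1/\epsilon)+\ln\ln(1/\epsilon)+O(1)$.

With no extra labels, the best factor in the value oracle model lies between 2 and 8. We do not know its value, or whether graph cut permits a smaller one.

The converse in Theorem 2 covers randomized predictions but only deterministic queries. It remains to compare efficient learners with the best learner that randomizes its queries against a fixed labeling. We have also not tested Algorithm 1 on data.
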